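\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\FWER}{\operatorname{FWER}}
\newcommand{\Miss}{\operatorname{Miss}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Single-Arm Reduction and Near-Optimality of Count Coupling among All Multi-Arm Designs with Strong Familywise Error Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dose-screening trial can couple its arms through the number of active doses, through information borrowing, or through adaptive allocation. Kojima, Sunami and Takeda showed how to verify strong familywise error for the first mechanism. We ask how much any mechanism can achieve. Consider an arbitrary design with $K$ independent arms that retains some inadmissible dose with probability at most $\alpha$ and loses some target dose with probability at most $\beta$. For every $q\le K$, we extract a single-arm design on the same analysis schedule with errors $\alpha/\{c(K-q+1)\}$ and $\beta/(cq)$, where $c=1-\sqrt\alpha-\sqrt\beta$. Conversely, any $K$ such designs can be assembled into a trial whose arms communicate only through counts. For small $\alpha+\beta$, one such trial therefore matches all bounded worst-case per-dose operating characteristics of the original design, for every number of target doses, to within $O(\alpha+\beta)$. The hypotheses may be arbitrary composite sets, no monotonicity is assumed, and the constants do not depend on $K$, the schedule or the model. For binary efficacy and toxicity with unrestricted association, an explicit active-count rule comes within two patients per dose of the smallest maximum sample size of any design when the error levels are small. Further bounds apply at conventional error levels.
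\end{abstract}

\section{Introduction}

Randomized dose-optimization trials in oncology compare several doses on efficacy and toxicity. They should discard the doses that are ineffective or too toxic and keep all doses that deserve further study. Because each arm is small, it is tempting to let the decision on one dose depend on the others. Hierarchical models, pooling and response-adaptive allocation all do so. The multi-arm design of \citet{mulier} uses a much simpler device, in which the monitoring boundaries depend on the number of doses still active.

\citet{kojima} proved that the strong familywise error rate (FWER) of a monotone active-count rule is attained on a finite set of boundary configurations. They also found numerically that the main benefit of coupling is a higher probability of retaining all promising doses. Their theorem certifies a given table, which is chosen by simulation within a parametric family. It leaves open the design question behind that search. Is a count only a convenient summary of the other arms, or is it all that they have to offer under strong error control? An answer requires a bound that holds for every adaptive design.

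Earlier work treats parts of this question. External information cannot increase power when a uniformly most powerful test exists \citep{kopp}. No such test exists for basket trials \citep{sauer}, and step-up procedures can themselves serve as a form of borrowing \citep{azriel}. \citet{lrs} established maximin properties of stepwise tests among monotone fixed-sample procedures. \citet{rosset} and \citet{dubey} computed optimal fixed-sample procedures for specified alternatives. Sequential stepwise tests can control both familywise error rates \citep{debaron,bartroff}, and first-order optimality is known as the error levels vanish \citep{song,xing}. For simple hypotheses and a common stopping time, \citet{liu} obtained a bounded excess in expected sample size, and \citet{lorden} obtained a vanishing excess in multihypothesis testing. Direct-sum theorems in query complexity relate $K$ instances of a problem to one instance with error of order $1/K$, up to constant factors \citep{blais,blanc}. Constant factors in the errors are, however, exactly what coupling changes when $K$ is fixed. To our knowledge, these factors have not been identified for composite hypotheses, arbitrary analysis schedules and unrestricted adaptation across arms.

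We identify them by reducing the multi-arm design problem to $K$ single-arm problems. Theorem~\ref{thm:decouple} shows that any design can be split into single-arm designs whose errors \emph{add up} to little more than its familywise errors. Theorem~\ref{thm:assemble} gives a converse construction that uses counts alone. Together they show that count-coupled designs form an approximately complete class for worst-case per-dose criteria (Theorem~\ref{thm:complete}). Theorem~\ref{thm:size} applies the reduction to the efficacy--toxicity union null and determines the minimal per-dose sample size to within two patients at small error levels.

Section~\ref{sec:methods} sets out the framework and states the results. Section~\ref{sec:numerical} gives a five-dose illustration, and Section~\ref{sec:discussion} discusses scope and limitations. All proofs are in the Supplementary Material at the end of the paper.

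\section{Methods}\label{sec:methods}

We begin with the class of designs and the criteria used to compare them. We then pass from multi-arm to single-arm designs and back, and finally specialize to two binary endpoints.

\subsection{Trial framework and operating characteristics}

There are $K\ge2$ independent arms. Outcomes take values in a finite set and are independent within arm $k$, with common probability vector $\pi_k\in\Pi$. The model $\Pi$ is arbitrary. It contains two disjoint nonempty sets, the \emph{inadmissible} distributions $\Pi_0$ and the \emph{target} distributions $\Pi_1$. Either decision is acceptable for a dose in neither set. In the \emph{efficacy--toxicity model}, $\Pi$ is the full simplex of four-category distributions, with margins $p_E$ and $p_T$, and
\[
\Pi_0=\{p_E\le\phi_E\ \text{or}\ p_T\ge\phi_T\},\qquad
\Pi_1=\{p_E\ge\psi_E\ \text{and}\ p_T\le\psi_T\},
\]
where $0<\phi_E<\psi_E<1$ and $0<\psi_T<\phi_T<1$.

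Fix a per-arm schedule $0<n_1<\cdots<n_J=N$, possibly $n_j=j$. A \emph{design} repeatedly chooses an arm and observes its next cohort. Eventually it stops and retains or drops each arm. Every choice may use all outcomes observed so far, on all arms, together with external randomization. This class includes the rules of \citet{kojima}, any Bayesian borrowing, outcome-driven allocation and early stopping for success. A \emph{single-arm design} is defined in the same way with one arm.

Let $R_k$ be the event that arm $k$ is retained. For a configuration $\Theta=(\pi_1,\ldots,\pi_K)$, put $\mathcal I_j(\Theta)=\{k:\pi_k\in\Pi_j\}$ for $j=0,1$, and
\[
\FWER(\Theta)=\Pbb_\Theta\Big(\bigcup_{k\in\mathcal I_0(\Theta)}R_k\Big),\qquad
\Miss(\Theta)=\Pbb_\Theta\Big(\bigcup_{k\in\mathcal I_1(\Theta)}R_k^c\Big).
\]
Thus $1-\Miss$ is the conjunctive retention of the target doses. For $\alpha,\beta\in(0,1)$, a design is \emph{$(\alpha,\beta)$-valid on $\mathfrak T$} if $\FWER\le\alpha$ and $\Miss\le\beta$ throughout $\mathfrak T\subseteq\Pi^K$. When no set is mentioned, $\mathfrak T=\Pi^K$. We write
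\[
\delta=\alpha+\beta,\qquad c=1-\sqrt\alpha-\sqrt\beta .
\]

The \emph{record} $Z_k$ of arm $k$ consists of its observed outcome sequence, including its length, and the decision on that arm. A \emph{loss} is any function $w$ from records to $[0,1]$. Examples are the indicator of dropping the dose, the indicator of continuing past a given analysis, and the number of patients or toxicities divided by the maximum sample size. For a design $\mathcal D$, $\pi\in\Pi$ and $1\le q\le K$, define
\[
\mathcal W_q(\mathcal D;\pi,w)=\max_k\ \sup_\Theta\ \Ebb_\Theta\, w(Z_k).
\]
The supremum is over configurations in which $\pi_k=\pi$, exactly $q-1$ of the other arms are targets, and the remaining $K-q$ are inadmissible.

\subsection{Reduction to single-arm designs}

Write $\Theta_{-k}$ for the parameters of the arms other than $k$. The first result replaces the data of those arms by knowledge of their parameters. It shows that, after this replacement, Bonferroni's inequality costs almost nothing for either kind of error.

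\begin{theorem}\label{thm:decouple}
Let $\mathfrak T\subseteq\Pi^K$ be arbitrary, let $\mathcal D$ be $(\alpha,\beta)$-valid on $\mathfrak T$, and suppose that $c>0$. There are single-arm designs $D_{k,\xi}$, for $k\le K$ and $\xi\in\Pi^{K-1}$, on the same schedule, such that for every $\Theta\in\mathfrak T$,
\begin{align}
\sum_{k\in\mathcal I_0(\Theta)}\Pbb_{\pi_k}(D_{k,\Theta_{-k}}\text{ retains})&\le \FWER(\Theta)/c,\label{eq:sum0}\\
\sum_{k\in\mathcal I_1(\Theta)}\Pbb_{\pi_k}(D_{k,\Theta_{-k}}\text{ drops})&\le \Miss(\Theta)/c.\label{eq:sum1}
\end{align}
Moreover, for every $k$, the law of the record of $D_{k,\Theta_{-k}}$ under $\pi_k$ is within total variation distance $\delta$ of the law of $Z_k$ under $\Theta$.
\end{theorem}

The proof is in Supplementary Section~S1.1. It is not enough to simulate the other arms and copy the decision on arm $k$. A design may make many false retentions at once, and then the left side of \eqref{eq:sum0} can be as large as $K\alpha$.

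\begin{remark}
The square-root order of $1-c$ cannot be improved. Take $K=2$, $N=1$, outcomes $\{0,?,1\}$ and a small $t>0$. An inadmissible arm shows ``?'' with probability $t$ and otherwise $0$. A target arm shows ``?'' with probability $t^2$ and otherwise $1$. Retain an arm if it shows $1$ or if both arms show ``?''. This design is $(t^2,2t^2)$-valid, and $\Miss=t^2(1-t)$ when there is one target. The errors $(a,b)$ of any single-arm design satisfy $a/t+b/t^2\ge1$. Add this inequality for the two designs whose companion arm is inadmissible. Any constant $c$ in \eqref{eq:sum0}--\eqref{eq:sum1} must then satisfy $2c\le t+2(1-t)$, that is, $c\le1-\sqrt\alpha/2$.
\end{remark}

On the unrestricted parameter space, the dependence on $\Theta_{-k}$ can be reduced to one integer. Call single-arm designs $D_1,\ldots,D_K$ an \emph{$(\alpha,\beta)$-ladder} if, for every $q$,
\[
\sup_{\pi\in\Pi_0}\Pbb_\pi(D_q\text{ retains})\le\frac{\alpha}{K-q+1},\qquad
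\sup_{\pi\in\Pi_1}\Pbb_\pi(D_q\text{ drops})\le\frac{\beta}{q}.
\]

\begin{corollary}\label{cor:ladder}
If $\mathcal D$ is $(\alpha,\beta)$-valid and $c>0$, there is an $(\alpha/c,\beta/c)$-ladder on the same schedule whose records $Z(D_q)$ satisfy
\[
\Ebb_\pi\, w\{Z(D_q)\}\le\mathcal W_q(\mathcal D;\pi,w)+\delta
\]
simultaneously for all $q$, all $\pi\in\Pi$ and all losses $w$.
\end{corollary}

The proof is in Supplementary Section~S1.2.

\subsection{Count coupling and approximate completeness}

For a converse, arm $k$ should be run under $D_q$ when $q-1$ of the other arms are targets. The number $q$ is unknown. It must be learned without enrolling any arm beyond the point at which its own, equally unknown, rule would stop. The rules in a ladder need not be nested or monotone.

Given an $(\alpha,\beta)$-ladder, let all $K$ rules read the same patient sequence on each arm, with randomization independent across arms. The associated \emph{count design} proceeds as follows, enrolling a cohort only when a step requires it.

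\begin{enumerate}[label=(\roman*)]
\item Each arm independently becomes a \emph{sentinel} with probability $\delta$. Every sentinel is followed until $D_{\lceil K/2\rceil}$ stops, which gives it a provisional decision.
\item For each $k$, carry out the following search using only the arms $j\ne k$. Start from
\[
L=1+\#\{\text{sentinels retained}\},\qquad M=K-\#\{\text{sentinels dropped}\}.
\]
While $L<M$, let each arm $j\ne k$ vote. Its vote is the decision of the earliest-stopping rule $D_r$ with $L-1\le r\le M+1$ and $1\le r\le K$, with ties resolved in favour of the smallest $r$. Let $v$ be one plus the number of votes to retain. If $v\ge(L+M)/2$, increase $L$ by one; otherwise decrease $M$ by one. Call the final common value $Q_k$.
\item The final decision on arm $k$ is that of $D_{Q_k}$ applied to arm $k$.
\end{enumerate}

All monitoring statistics are arm-specific, and only counts pass between arms.

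\begin{theorem}\label{thm:assemble}
There are absolute constants $\delta_0>0$ and $C_0$ with the following property. If $\delta\le\delta_0$, the count design of any $(\alpha,\beta)$-ladder is $\big((1+C_0\delta)\alpha,(1+C_0\delta)\beta\big)$-valid. If $q-1$ of the arms other than $k$ are targets and the remaining $K-q$ are inadmissible, then, whatever $\pi_k$ is, $Z_k$ equals the record of $D_q$ on arm $k$ with probability at least $1-C_0\delta$.
\end{theorem}

The proof is in Supplementary Section~S1.3. Combining the two directions gives the main result.

\begin{theorem}\label{thm:complete}
There are absolute constants $\delta_1>0$ and $C$ with the following property. Let $\mathcal D$ be any $(\alpha,\beta)$-valid design with $\delta\le\delta_1$. There is a count design $\mathcal D'$ such that
\begin{equation}\label{eq:complete}
\mathcal W_q(\mathcal D';\pi,w)\le\mathcal W_q(\mathcal D;\pi,w)+C\delta
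\qquad\text{for all }q,\ \pi\text{ and }w.
\end{equation}
It can be chosen to satisfy either of the following conditions.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal D'$ uses the same schedule and is $\big((1+C\sqrt\delta)\alpha,(1+C\sqrt\delta)\beta\big)$-valid.
\item $\mathcal D'$ is $(\alpha,\beta)$-valid and uses three consecutive copies of the schedule. In this case \eqref{eq:complete} holds for all losses on records of length at most $3N$.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Section~S1.4.

\begin{remark}
In case (b), at the configurations defining $\mathcal W_q$, a given arm exceeds $N$ patients with probability at most $C\delta$. Its worst-case expected sample size exceeds that under $\mathcal D$ by at most $3CN\delta$ patients. Suppose that $K$ is fixed, $\alpha$ and $\beta$ vanish at the same rate, and $N=O(\log(1/\delta))$. Then this excess tends to zero, at unchanged error levels and for every $\pi$ and $q$ at once.
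\end{remark}

\subsection{Minimal sample size for efficacy--toxicity screening}

We now use the efficacy--toxicity model. Let $N^\star(\alpha,\beta)$ be the smallest maximum per-dose sample size of any $(\alpha,\beta)$-valid design, on any schedule.

Let $b_E(n,a)$ be the type II error at $\psi_E$ of the randomized one-sided level-$a$ binomial test of $p_E\le\phi_E$ with $n$ patients. Define $b_T(n,a)$ analogously, and set both to zero for $a\ge1$. Put $b=b_E+b_T$ and
\[
N_{\rm AC}(\alpha,\beta)=\min\Big\{n\ge1:\ q\,b\Big(n,\frac{\alpha}{K-q+1}\Big)\le\beta\ \text{ for }q=1,\ldots,K\Big\}.
\]
Consider the following \emph{active-count rule}. Treat $n$ patients per dose, and let $P_k$ be the larger of the two randomized binomial $p$-values of dose $k$. Begin with all doses active. When $m$ doses are active, drop those with $P_k>\alpha/(K+1-m)$, and repeat until no further dose is dropped. This is the procedure of \citet{hochberg} applied to the min test of \citet{laska}. The new assertion is its optimality among all designs.

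\begin{theorem}\label{thm:size}
The active-count rule with $n=N_{\rm AC}(\alpha,\beta)$ is $(\alpha,\beta)$-valid. If $\kappa=1-\sqrt\alpha-\tfrac32\sqrt\beta>0$, then
\[
N_{\rm AC}(\alpha/\kappa,\beta/\kappa)\le N^\star(\alpha,\beta)\le N_{\rm AC}(\alpha,\beta).
\]
There is $\varepsilon_0>0$, depending only on $\phi_E,\psi_E,\phi_T,\psi_T$, such that
\[
N^\star(\alpha,\beta)\ge N_{\rm AC}(\alpha,\beta)-2
\qquad\text{whenever}\qquad
(\alpha+\beta)\log^2\frac{K}{\alpha\beta}\le\varepsilon_0 .
\]
\end{theorem}

The proof is in Supplementary Section~S1.5. At conventional phase II levels, the following bounds are more useful. Write $p_\pi(x)$ for the probability under $\pi$ of a complete sequence $x$ of $N$ outcomes.

\begin{proposition}\label{prop:finite}
Let $\mathcal D$ be $(\alpha,\beta)$-valid with at most $N$ patients per dose.
\begin{enumerate}[label=(\alph*)]
\item For $\pi^0\in\Pi_0$, $\pi^1\in\Pi_1$ and $\lambda>0$, put $r=\sum_x\min\{\lambda p_{\pi^0}(x),p_{\pi^1}(x)\}$. Then, for every $q$,
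\begin{equation}\label{eq:quadratic}
r\le\frac{\lambda\alpha}{K-q+1}+\frac\beta q+\frac{r^2}{2}\Big(\frac{K-q}{\lambda}+q-1\Big).
\end{equation}
\item Suppose that $\mathcal D$ is nonrandomized and monotone, in the sense that adding a response or removing a toxicity on any arm never removes a dose from the retained set. Then
\[
N\ge N_{\rm AC}\big(-\log(1-\alpha),\,-\log(1-\beta)\big).
\]
\end{enumerate}
\end{proposition}

The proof is in Supplementary Section~S1.6. By Lemma~1 of \citet{kojima}, part (b) covers their rules with fixed analysis timing. It also covers any borrowing rule that preserves monotonicity.

\section{Numerical illustration}\label{sec:numerical}

We take the five-dose setting of \citet{kojima}, with $\phi_E=\phi_T=0.30$, $(\psi_E,\psi_T)=(0.60,0.15)$ and $\alpha=0.10$. We add the requirement that conjunctive retention be at least $0.80$ in every configuration. The entries of Table~\ref{tab:size} follow from binomial tail probabilities, without simulation.

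\begin{table}[ht]
\centering
\caption{Maximum sample size per dose for $K=5$, $\alpha=0.10$ and $\beta=0.20$.}\label{tab:size}
\begin{tabular}{lr}
\toprule
Design & Patients per dose\\
\midrule
Best uncoupled design & $106$\\
Active-count rule & $85$\\
Any nonrandomized monotone design & $\ge81$\\
Any design & $\ge69$\\
\bottomrule
\end{tabular}
\end{table}

An uncoupled design, meaning five independent single-arm designs, needs average per-dose errors of at most $a=1-0.9^{1/5}$ and $1-0.8^{1/5}\approx0.0436$. Here $b_T(105,a)\approx0.0468$ and $b(106,a)\approx0.0434$. For the active-count rule, the binding case is $q=3$, with $3b(84,1/30)\approx0.202$ and $3b(85,1/30)\approx0.199$.

The third row follows from Proposition~\ref{prop:finite}(b), because $3b_T(80,-\tfrac13\log0.9)\approx0.228$ exceeds $-\log0.8\approx0.223$. For the last row, take independent endpoints with $p_E=0.60$ and $p_T=0.30$ or $0.15$, and set $N=68$, $q=3$ and $\lambda=2$. The left side of \eqref{eq:quadratic} is about $0.188$ and the right side is below $0.187$, so no valid design exists at this size.

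Count coupling thus saves 21 patients per dose. Nonrandomized monotone borrowing could save at most four more, and no mechanism could save more than sixteen more.

\section{Discussion}\label{sec:discussion}

Under strong error control and a conjunctive retention requirement, the worst-case value of the other arms is essentially one integer. If $q-1$ of them are targets, a dose shares the false-retention budget with $K-q$ others and the false-dropping budget with $q-1$ others. Corollary~\ref{cor:ladder} shows that no design can do appreciably better when the error levels are small. Theorem~\ref{thm:assemble} shows that $q$ need not be known in advance. This gives a theoretical reason for the dependence on $K+1-m$ in the thresholds of \citet{mulier}. It also replaces a search over multi-arm designs by $K$ separate single-arm optimizations.

The results have several limits. Theorem~\ref{thm:complete} compares worst cases over the other arms, given the number of targets, so a design may still do better at a particular favourable scenario. The constants in Theorems~\ref{thm:assemble} and~\ref{thm:complete} have not been optimized. Those theorems and the two-patient statement concern small error levels, and at conventional levels Table~\ref{tab:size} leaves a gap. The general count design uses randomization and may pause an arm, so it lies outside the class of \citet{kojima}. We do not claim that their narrower class is optimal for expected sample size.

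Finally, Theorem~\ref{thm:decouple} holds on any parameter set, but the reduction to a count uses the unrestricted product space. Borrowing may yield larger gains if error control is required only under a dose ordering or a dose--response model. Comparisons with a shared control are also not covered.

\section*{Supplementary material}

\subsection*{S1.1\quad Proof of Theorem~\ref{thm:decouple}}

Embedding one instance among simulated ones, and checking the answers on the simulated instances, is a device from direct-sum arguments \citep[see][]{blais}. The use of the common part of two likelihoods is in the spirit of the analysis of shuffled data \citep{balle}. We need two elementary facts.

\begin{lemma}\label{lem:sep}
Let $\mathcal C$ be a nonempty compact convex subset of a product of real lines, and consider a family of continuous affine functions on $\mathcal C$. If every finite nonnegative combination of them is nonpositive at some point, then all of them are nonpositive at a common point.
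\end{lemma}

\begin{proof}
A finite subfamily maps $\mathcal C$ onto a compact convex subset of Euclidean space. If this image missed the nonpositive orthant, strict separation would give a nonnegative combination that is positive throughout $\mathcal C$. Hence every finite subfamily has a common nonpositive point. Compactness completes the proof.
\end{proof}

\begin{lemma}\label{lem:moment}
If $u_1,\ldots,u_m\in[0,1]$ are independent and $U=\sum_ju_j$, then
\[
\Ebb(U-1)_+^2\le(\Ebb U)^2,\qquad \Ebb(U-1)_+\le\sum_{j<k}\Ebb u_j\,\Ebb u_k .
\]
\end{lemma}

\begin{proof}
If $U\ge1$, then $(U-1)^2\le U^2-U\le\sum_{j\ne k}u_ju_k$. Also $U-1\le\sum_{j<k}u_ju_k$, because both sides are affine in each variable and the inequality holds on $\{0,1\}^m$. Take expectations.
\end{proof}

\paragraph{Construction.}
For an index $i=(k,\xi)$, run $\mathcal D$ with the real arm in position $k$ and the other arms simulated from $\xi$. Let $G_k$ be the event that $\mathcal D$ makes no error on the other arms: it drops all of them that are inadmissible and retains all of them that are targets. This event is observable because $\xi$ is known.

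On $G_k$, stop and copy the decision on arm $k$. Otherwise complete the real arm to $N$ patients, obtaining a sequence $x$, and retain it with probability $\varphi_i(x)$. Call this design $D_i$. Its record agrees with $Z_k$ on $G_k$, and $\Pbb_\Theta(G_k^c)\le\delta$ for $\Theta\in\mathfrak T$ with $\Theta_{-k}=\xi$. This proves the total variation statement for every choice of the functions $\varphi_i$.

Let $A(\Theta)$ and $B(\Theta)$ be the left sides of \eqref{eq:sum0} and \eqref{eq:sum1}. They are continuous affine functions of the array $(\varphi_i(x))$, which ranges over a product of unit intervals. Fix finitely supported weights $\lambda,\mu\ge0$ on $\mathfrak T$. By Lemma~\ref{lem:sep}, it suffices to choose the array so that
\begin{equation}\label{eq:goal}
W:=\sum_\Theta\{\lambda(\Theta)A(\Theta)+\mu(\Theta)B(\Theta)\}\le W_0/c,
\end{equation}
where $W_0=\sum_\Theta\{\lambda(\Theta)\FWER(\Theta)+\mu(\Theta)\Miss(\Theta)\}$.

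\paragraph{The weighted error.}
For $i=(k,\xi)$ define
\[
f_i(x)=\sum_{\Theta:\,\Theta_{-k}=\xi,\ \pi_k\in\Pi_0}\lambda(\Theta)p_{\pi_k}(x),\qquad
g_i(x)=\sum_{\Theta:\,\Theta_{-k}=\xi,\ \pi_k\in\Pi_1}\mu(\Theta)p_{\pi_k}(x).
\]
Only finitely many of these functions are nonzero. Put $h_i=\min(f_i,g_i)$ and $H=\sum_{i,x}h_i(x)$, and choose $\varphi_i=\one\{g_i>f_i\}$.

Let $X_k$ be the complete outcome sequence of arm $k$. Given $X_k=x$, let $s_i(x)$, $s_i'(x)$, $t_i(x)$ and $t_i'(x)$ be the probabilities under $\mathcal D$ of
\[
R_k\cap G_k,\qquad R_k\cap G_k^c,\qquad R_k^c\cap G_k,\qquad R_k^c\cap G_k^c,
\]
respectively. They sum to one and do not depend on $\pi_k$. By construction,
\begin{equation}\label{eq:split}
W=\sum_{i,x}(f_is_i+h_is_i')+\sum_{i,x}(g_it_i+h_it_i')\ \ge\ H .
\end{equation}

For a given $\Theta$, put $u_k=h_i(X_k)/f_i(X_k)$, where $i=(k,\Theta_{-k})$ and $0/0=0$. Put $U=\sum_{k\in\mathcal I_0(\Theta)}u_k$. The $u_k$ lie in $[0,1]$. They are independent under $\Pbb_\Theta$, whatever the design, because each depends on the complete sequence of one arm. Moreover $\sum_\Theta\lambda(\Theta)\Ebb_\Theta U=H$.

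The first sum in \eqref{eq:split} equals
\[
\sum_\Theta\lambda(\Theta)\,\Ebb_\Theta\sum_{k\in\mathcal I_0(\Theta)}\one_{R_k}\big(\one_{G_k}+\one_{G_k^c}\,u_k\big).
\]
The inner sum vanishes if no inadmissible arm is retained, and it is at most one if exactly one is retained. If two or more are retained, then $G_k$ fails for each of them and the sum is at most $U$. It is therefore at most $\one_{\mathcal E_0}\{1+(U-1)_+\}$, where $\mathcal E_0$ is the event of a false retention.

Treat the second sum in the same way. Use $v_k=h_i(X_k)/g_i(X_k)$, the sum $V=\sum_{k\in\mathcal I_1(\Theta)}v_k$, and the event $\mathcal E_1$ that a target is dropped. Then $\sum_\Theta\mu(\Theta)\Ebb_\Theta V=H$, and
\begin{equation}\label{eq:master}
H\le W\le W_0+\sum_\Theta\lambda(\Theta)\Ebb_\Theta\big[\one_{\mathcal E_0}(U-1)_+\big]
+\sum_\Theta\mu(\Theta)\Ebb_\Theta\big[\one_{\mathcal E_1}(V-1)_+\big].
\end{equation}
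By the Cauchy--Schwarz inequality and Lemma~\ref{lem:moment}, the two expectations are at most $\sqrt\alpha\,\Ebb_\Theta U$ and $\sqrt\beta\,\Ebb_\Theta V$. Hence
\[
W\le W_0+(\sqrt\alpha+\sqrt\beta)H\le W_0+(1-c)W,
\]
which gives \eqref{eq:goal}. \qed

\subsection*{S1.2\quad Proof of Corollary~\ref{cor:ladder}}

Identify a single-arm design with the conditional law of its record given the complete outcome sequence. The single-arm designs then form a polytope, the convex hull of the finitely many nonrandomized ones.

\begin{lemma}\label{lem:average}
Suppose that single-arm designs $D_{k,\xi}$ make the left sides of \eqref{eq:sum0} and \eqref{eq:sum1} at most $\alpha'$ and $\beta'$ on $(\Pi_0\cup\Pi_1)^K$. Let $\mathcal C_q$ be the closed convex hull of those $D_{k,\xi}$ for which $\xi$ has $q-1$ entries in $\Pi_1$ and $K-q$ entries in $\Pi_0$. There is an $(\alpha',\beta')$-ladder with $D_q\in\mathcal C_q$ for every $q$.
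\end{lemma}

\begin{proof}
Fix $q$ and finitely supported probability measures $\Lambda_0$ on $\Pi_0$ and $\Lambda_1$ on $\Pi_1$. Choose $(S,k)$ uniformly among pairs with $S\subset\{1,\ldots,K\}$, $|S|=q-1$ and $k\notin S$. Draw the entries of $\xi$ independently, from $\Lambda_1$ on $S$ and from $\Lambda_0$ elsewhere, and run $D_{k,\xi}$. This mixture lies in $\mathcal C_q$.

If $\pi_k\sim\Lambda_0$, then, given the resulting configuration, $k$ is uniform among its $K-q+1$ inadmissible arms. The $\Lambda_0$-average retention probability is thus at most $\alpha'/(K-q+1)$. If $\pi_k\sim\Lambda_1$, then $k$ is conditionally uniform among the $q$ targets. The $\Lambda_1$-average dropping probability is thus at most $\beta'/q$. Every finite nonnegative combination of the constraints on $D_q$ is a combination of two such averages, so Lemma~\ref{lem:sep} applies.
\end{proof}

Apply the lemma to the designs of Theorem~\ref{thm:decouple}. By the total variation bound, every design generating $\mathcal C_q$ satisfies the loss inequality of the corollary for all $\pi$ and $w$. That inequality is preserved under mixtures and limits. \qed

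\subsection*{S1.3\quad Proof of Theorem~\ref{thm:assemble}}

The sentinel status of an arm, and the stopping size and decision of every rule on it, depend only on that arm's outcomes and randomization. Hence $Q_k$ is independent of arm $k$. Note also that $L\le Q_k\le M$ throughout search $k$.

\begin{lemma}\label{lem:search}
There are absolute constants $\delta_0>0$ and $C_1$ such that the following holds for $\delta\le\delta_0$. Let $B$ be a set of $n\ge0$ inadmissible arms, let $k\notin B$, and put $p=K-n$. There is a nonnegative integer random variable $\Delta$ with $\Ebb\Delta\le C_1\delta$ such that $Q_k\le p+\Delta$, and such that $Q_j\le p+1$ for all $j$ when $\Delta=0$.
\end{lemma}

\begin{proof}
Let $S_1$ and $S_0$ be the numbers of sentinels in $B$ that are provisionally retained and dropped. Put $z=\lfloor\delta^3n\rfloor$. For $i\ge1$, let $F_i$ be the number of arms in $B$ that would be retained by some rule $D_r$ with
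\begin{equation}\label{eq:window}
\max(1,p-1)\le r\le\min(K,\ K-z+2,\ p+2i+2).
\end{equation}
Define
\[
\Delta=S_1+n\one\{S_0<z\}+\sum_{i\ge1}2i\,\one\{F_i\ge i\}.
\]

\emph{Pathwise bounds.} If $S_0<z$, then $\Delta\ge n\ge1$ and $Q_k\le K\le p+\Delta$, so both assertions hold. Assume from now on that $S_0\ge z$. Every search then has $M\le K-z+1$, and so uses only rules with $r\le K-z+2$.

Search $k$ starts with $L\le p+S_1$. Suppose that $Q_k>p+S_1$. At the last increase of $L$ we had $L\ge p$ and $M=p+d$, with $d\ge Q_k-p\ge1$. Therefore $v\ge p+d/2$. Only $p-1$ voters lie outside $B$, so at least $i=\lceil d/2\rceil$ arms of $B$ voted to retain. The rules they used satisfy \eqref{eq:window}. Thus $F_i\ge i$ and $\Delta\ge2i\ge Q_k-p$.

Now let $\Delta=0$. Any search $j$ starts with $L\le p+1$. If $Q_j>p+1$, then $L$ was at some step increased from $p+1$, with $M=p+1+d$ and $d\ge1$. At that step $v\ge p+1+d/2$, and at most $p$ voters lie outside $B$. Again $F_i\ge i$ for $i=\lceil d/2\rceil$, which contradicts $\Delta=0$.

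\emph{Expectation.} Take $\delta\le1/2$. The errors of $D_{\lceil K/2\rceil}$ are at most $2\alpha/K$ and $2\beta/K$. Hence $\Ebb S_1\le\delta$ and $\Ebb S_0\ge\delta n/2$. If $n<\delta^{-3}$, then $z=0$ and the second term of $\Delta$ vanishes. Otherwise $z\le\Ebb S_0/2$, and Chernoff's inequality gives
\[
n\Pbb(S_0<z)\le ne^{-\delta n/16}\le\frac{512}{\delta^2n}\le512\,\delta .
\]

For $r$ as in \eqref{eq:window}, the integer $s=K-r+1$ lies between $s_0=\max(1,z-1,n-2i-1)$ and $n+2$. This range contains $t\le2i+4\le6i$ integers. Since $\delta^3n\le s_0+2\le3s_0$, we have $(n+2)/s_0\le5\delta^{-3}$. Put $\sigma=\sum_{s=s_0}^{n+2}1/s$ and $\ell=2+\log(5\delta^{-3})$. Then $1+\sigma\le\min(7i,\ell)$, and
\[
\Ebb F_i\le\alpha n\sigma\le\delta\sum_{s=s_0}^{n+2}\Big(1+\frac{n+2-s}{s}\Big)\le\delta t(1+\sigma)\le6i\delta\min(7i,\ell).
\]
Because $F_i$ is a sum of independent indicators,
\[
\Pbb(F_i\ge i)\le\frac{(\Ebb F_i)^i}{i!}\le\Big(\frac{e\,\Ebb F_i}{i}\Big)^i\le42e\,i\delta\,(6e\delta\ell)^{i-1}.
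\]
Choose $\delta_0\le1/2$ so that $6e\delta\ell\le1/2$ for all $\delta\le\delta_0$. Summation over $i$ gives $\Ebb\Delta\le C_1\delta$.
\end{proof}

The argument is symmetric under $r\mapsto K+1-r$, with retention and dropping interchanged. Thus, for any set of $n'$ targets not containing $k$, there is a nonnegative integer variable $\Delta'$ with $\Ebb\Delta'\le C_1\delta$ and $Q_k\ge n'+1-\Delta'$. When $\Delta'=0$, all $Q_j$ are at least $n'$.

\paragraph{Error control.}
Consider any configuration with $K_0\ge1$ inadmissible arms. Let $k$ be one of them and let $B$ consist of the rest, so that $K-p+1=K_0$. Then
\[
\frac{K_0}{K-Q_k+1}=1+\frac{Q_k-p}{K-Q_k+1}\le1+\Delta .
\]
Since $Q_k$ is independent of arm $k$,
\[
\Pbb(R_k)\le\Ebb\frac{\alpha}{K-Q_k+1}\le\frac{\alpha}{K_0}(1+C_1\delta).
\]
This leave-one-out step is familiar from adaptive Bonferroni procedures \citep{guo}. Summing over the inadmissible arms bounds the FWER. The symmetric argument bounds $\Miss$.

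\paragraph{The record.}
Apply Lemma~\ref{lem:search} to the $K-q$ inadmissible arms other than $k$, and its symmetric version to the $q-1$ targets other than $k$. With probability at least $1-(2C_1+1)\delta$, we have $\Delta=\Delta'=0$ and arm $k$ is not a sentinel. On this event $Q_k=q$, and $|Q_j-q|\le1$ for every $j$. Hence every window $[L-1,M+1]$ in every search contains $q$. No vote therefore requires arm $k$ to be followed beyond the stopping size of $D_q$. Step (iii) follows it exactly to that size and adopts the decision of $D_q$. Take $C_0=2C_1+1$. \qed

\subsection*{S1.4\quad Proof of Theorem~\ref{thm:complete}}

Choose $\delta_1$ so that $c\ge1/2$, $2\delta\le\delta_0$ and $(12+C_0)\delta<1$ whenever $\delta\le\delta_1$. Case (a) follows by applying Theorem~\ref{thm:assemble} to the ladder $(D_q)$ of Corollary~\ref{cor:ladder}.

For case (b), let $T_q$ be the majority decision of three independent runs of $D_q$ on three blocks of $N$ patients. Majority voting turns an error probability $a$ into one of at most $3a^2$. The errors of $T_q$ are therefore at most $12\alpha^2/(K-q+1)$ and $12\beta^2/q$.

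Put $\rho=(12+C_0)\delta$. For $\xi$ with $q-1$ target and $K-q$ inadmissible entries, modify the construction of Section~S1.1 as follows. Toss an independent coin with success probability $\rho$. If it succeeds, or if $G_k$ fails, complete the real arm to $3N$ patients and use $T_q$. Otherwise copy the decision of $\mathcal D$.

The events $R_k\cap G_k$, $k\in\mathcal I_0(\Theta)$, are disjoint, and so are the events $R_k^c\cap G_k$, $k\in\mathcal I_1(\Theta)$. On $(\Pi_0\cup\Pi_1)^K$, the left sides of \eqref{eq:sum0} and \eqref{eq:sum1} are consequently at most
\[
(1-\rho)\alpha+12\alpha^2\le(1-C_0\delta)\alpha,\qquad
(1-\rho)\beta+12\beta^2\le(1-C_0\delta)\beta .
\]
The record differs from $Z_k$ with probability at most $\delta+\rho$. Lemma~\ref{lem:average} gives a ladder at these reduced levels whose expected losses are at most $\mathcal W_q(\mathcal D;\pi,w)+\delta+\rho$. By Theorem~\ref{thm:assemble}, its count design is $(\alpha,\beta)$-valid and satisfies \eqref{eq:complete}. \qed

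\subsection*{S1.5\quad Proof of Theorem~\ref{thm:size}}

\paragraph{Validity.}
The $P_k$ of the $K_0$ inadmissible arms are independent and stochastically no smaller than uniform. If $i\ge1$ of these arms are retained, the final active count is at most $K-K_0+i$. The $i$th smallest of their $p$-values is then at most $\alpha/(K_0-i+1)\le i\alpha/K_0$. By the inequality of \citet{simes}, the probability that this happens for some $i$ is at most $\alpha$.

If there are $q$ targets and each has $P_k\le\alpha/(K-q+1)$, none of them is ever dropped. Hence $\Miss\le q\,b(n,\alpha/(K-q+1))\le\beta$, for any within-patient association.

\paragraph{Lower bound.}
Let $N=N^\star(\alpha,\beta)$, fix $q$, and put $a'=\alpha/\{\kappa(K-q+1)\}$. We show that
\begin{equation}\label{eq:necessary}
b(N,a')\le\beta/(\kappa q).
\end{equation}
We may assume $a'<1$. Corollary~\ref{cor:ladder} gives a test $\varphi$ based on $N$ patients, with level $a=\alpha/\{c(K-q+1)\}$ and type II error at most $b_0=\beta/(cq)$. Put $\eta=\tfrac12\sqrt{\beta/c}$. Then $c(1-\eta)\ge\kappa$, so $(1-\eta)a'\ge a$.

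For $j\in\{E,T\}$, let $f_j$ and $g_j$ be the laws of the sequence of endpoint $j$ under $\phi_j$ and $\psi_j$. Let $\Ebb_1$ denote expectation under $g_E\otimes g_T$. The function $b_j(N,\cdot)$ is convex and nonincreasing. Let $-\lambda_j$ be a subgradient at $a'$, and put $u_j=\min(1,\lambda_jf_j/g_j)$. The Neyman--Pearson lemma gives
\[
r_j:=\Ebb_1u_j=\lambda_ja'+b_j(N,a').
\]
Both $f_E\otimes g_T$ and $g_E\otimes f_T$ are inadmissible, so $\Ebb_1(\varphi u_j)\le\lambda_ja$. Since $u_E+u_T\le1+u_Eu_T$ and the two endpoints are independent under $\Ebb_1$,
\[
\Ebb_1\{(1-\varphi)(u_E+u_T)\}\le b_0+\min(b_0,r_Er_T)\le b_0+\sqrt{b_0r_Er_T}\le b_0+\eta(r_E+r_T).
\]
Adding these bounds gives $(1-\eta)(r_E+r_T)\le(\lambda_E+\lambda_T)a+b_0$. Therefore $(1-\eta)b(N,a')\le b_0$. This proves \eqref{eq:necessary}, and with it the lower bound.

\paragraph{Two further patients.}
The last assertion rests on the following lemma. It applies to toxicity after the two outcomes are interchanged.

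\begin{lemma}\label{lem:two}
There are $\varepsilon_1,\gamma\in(0,1)$, depending only on $\phi_E$ and $\psi_E$, with the following property. If $n\ge1$, $0<a\le\varepsilon_1$ and $b_E(n,a)\le\varepsilon_1$, then
\[
b_E(n+2,\rho a)\le\rho\,b_E(n,a),\qquad\text{where }\rho=1-\gamma/(n+1).
\]
\end{lemma}

\begin{proof}
Write $\phi=\phi_E$, $\psi=\psi_E$ and $\omega=\psi(1-\phi)/\{\phi(1-\psi)\}>1$. Let $X$ be the number of responses, with mass functions $f$ under $\phi$ and $g$ under $\psi$. There is an integer $y$ such that the level-$a$ test drops with probability at least $1/2$ when $X\le y$, retains with probability at least $1/2$ when $X\ge y+1$, and is deterministic outside $\{y,y+1\}$.

By the central limit theorem, $\Pbb_\phi(X\ge\phi n)$ and $\Pbb_\psi(X\le\psi n)$ have a positive lower bound over all $n$. Take $\varepsilon_1$ smaller than half of this bound. The hypotheses then force $\phi n\le y$ and $y+1\le\psi n$. Hence $f$ is nonincreasing from $y$ onward, and $g$ is nondecreasing up to $y+1$. Since $g(y+1)/g(y)=\omega f(y+1)/f(y)$, we obtain $f(y+1)\le f(y)\le\omega f(y+1)$. Consequently
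\begin{equation}\label{eq:tails}
a\le(n+1)\omega f(y+1),\qquad b_E(n,a)\le(n+1)g(y+1).
\end{equation}

Add two patients and consider two events. In the first, $X=y+1$, the test retains, and neither new patient responds. In the second, $X=y$, the test drops, and both respond. Under $\phi$, each event has probability at least $m=\tfrac12\min(\phi,1-\phi)^2f(y+1)$. The likelihood ratios on the two events are $\ell$ and $\omega\ell$, where
\[
\ell=\frac{g(y+1)(1-\psi)^2}{f(y+1)(1-\phi)^2}.
\]
By randomization, reverse the decision on a part of the first event with null probability $m$, and on a part of the second with null probability $m/\sqrt\omega$. The type I error falls by $m(1-\omega^{-1/2})$, and the type II error falls by $m\ell(\sqrt\omega-1)$. By \eqref{eq:tails}, both relative reductions are at least $\gamma/(n+1)$ for a constant $\gamma>0$. The Neyman--Pearson lemma completes the proof.
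\end{proof}

Take $\varepsilon_1$ and $\gamma$ that work for both endpoints. Hoeffding's inequality, applied to tests with cutoffs midway between the null and target margins, gives
\[
N+1\le N_{\rm AC}(\alpha,\beta)+1\le C'\log\{K/(\alpha\beta)\},
\]
where $C'$ depends only on the margins. Also $1-\kappa\le2\sqrt\delta$. For sufficiently small $\varepsilon_0$, the hypothesis therefore implies $\kappa\ge1/2$, $\delta/\kappa\le\varepsilon_1$ and $\rho=1-\gamma/(N+1)\le\kappa$. Lemma~\ref{lem:two} and \eqref{eq:necessary} now give, for every $q$,
\[
b\Big(N+2,\frac{\alpha}{K-q+1}\Big)\le b(N+2,\rho a')\le\rho\,b(N,a')\le\frac\beta q .
\]
Thus $N_{\rm AC}(\alpha,\beta)\le N+2$. \qed

\subsection*{S1.6\quad Proof of Proposition~\ref{prop:finite}}

(a) The derivation of \eqref{eq:master} does not use $c>0$. Apply it on $\{\pi^0,\pi^1\}^K$. Take $\lambda(\Theta)=\lambda$ for configurations with $q-1$ targets, $\mu(\Theta)=1$ for those with $q$ targets, and all other weights zero. There are
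\[
T=\binom K{q-1}(K-q+1)=\binom Kq\,q
\]
contributing indices $i$, each with $f_i=\lambda p_{\pi^0}$ and $g_i=p_{\pi^1}$. Thus $H=Tr$, each term of $U$ has mean $r/\lambda$, and each term of $V$ has mean $r$. The second bound of Lemma~\ref{lem:moment} gives
\[
Tr\le\lambda\binom K{q-1}\Big\{\alpha+\binom{K-q+1}2\frac{r^2}{\lambda^2}\Big\}
+\binom Kq\Big\{\beta+\binom q2r^2\Big\}.
\]
Division by $T$ yields \eqref{eq:quadratic}.

(b) We adapt the extreme-configuration argument of \citet{lrs}, using the boundary states of \citet{kojima}. For $|S|=q-1$ and $k\notin S$, fix all outcomes on the arms in $S$ at efficacy without toxicity. Fix all outcomes on the other arms, except $k$, at toxicity without efficacy. Let $\mathcal A^E_{k,S}$ be the set of efficacy sequences for which arm $k$ is then retained when it has no toxicities. Let $\mathcal A^T_{k,S}$ be the set of toxicity sequences for which it is retained when all its patients respond. Regard these sets as tests of $\phi_j$ against $\psi_j$, with errors $a^j_{k,S}$ and $b^j_{k,S}$ for $j\in\{E,T\}$.

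Give the arms in $S$ the margins $(p_E,p_T)=(1,0)$ and all other arms the margins $(\phi_E,0)$. By monotonicity, an arm $k\notin S$ is retained whenever its efficacy sequence lies in $\mathcal A^E_{k,S}$. Independence gives $1-\alpha\le\prod_{k\notin S}(1-a^E_{k,S})$, so
\[
\sum_{k\notin S}a^E_{k,S}\le-\log(1-\alpha).
\]
The margins $(1,\phi_T)$ give the same bound for $a^T_{k,S}$.

Next let $|S'|=q$. Give the arms in $S'$ independent endpoints with margins $(\psi_E,\psi_T)$, and give the other arms the margins $(0,1)$. By monotonicity, retention of $k\in S'$ requires its two sequences to lie in $\mathcal A^E_{k,S'\setminus\{k\}}$ and $\mathcal A^T_{k,S'\setminus\{k\}}$. Independence then gives
\[
\sum_{k\in S'}\big(b^E_{k,S'\setminus\{k\}}+b^T_{k,S'\setminus\{k\}}\big)\le-\log(1-\beta).
\]
Average over all pairs $(k,S)$. Since $b^j_{k,S}\ge b_j(N,a^j_{k,S})$, and $b_j(N,\cdot)$ is convex and nonincreasing,
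\[
q\,b\Big(N,\frac{-\log(1-\alpha)}{K-q+1}\Big)\le-\log(1-\beta)
\]
for every $q$. This is the assertion. \qed

\begin{thebibliography}{99}
\small
\bibitem[Azriel et al.(2026)]{azriel} Azriel, D., Rinott, Y. and Posch, M. (2026). Information borrowing by the Benjamini--Hochberg procedure in basket trials. arXiv:2612.02090.
\bibitem[Balle et al.(2019)]{balle} Balle, B., Bell, J., Gasc\'on, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. \emph{CRYPTO 2019}.
\bibitem[Bartroff and Song(2014)]{bartroff} Bartroff, J. and Song, J. (2014). Sequential tests of multiple hypotheses controlling type I and II familywise error rates. \emph{J. Statist. Plann. Inference} 153, 100--114.
\bibitem[Blais and Brody(2019)]{blais} Blais, E. and Brody, J. (2019). Optimal separation and strong direct sum for randomized query complexity. arXiv:1908.01020.
\bibitem[Blanc et al.(2024)]{blanc} Blanc, G., Koch, C., Strassle, C. and Tan, L.-Y. (2024). A strong direct sum theorem for distributional query complexity. arXiv:2405.16340.
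\bibitem[De and Baron(2012)]{debaron} De, S. K. and Baron, M. (2012). Step-up and step-down methods for testing multiple hypotheses in sequential experiments. \emph{J. Statist. Plann. Inference} 142, 2059--2070.
\bibitem[Dubey and Huo(2026)]{dubey} Dubey, P. and Huo, X. (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.
\bibitem[Guo(2009)]{guo} Guo, W. (2009). A note on adaptive Bonferroni and Holm procedures under dependence. \emph{Biometrika} 96, 1012--1018.
\bibitem[Hochberg(1988)]{hochberg} Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 75, 800--802.
\bibitem[Kojima et al.(2026)]{kojima} Kojima, M., Sunami, H. and Takeda, K. (2026). Finite-boundary reduction and exact verification of strong familywise error in active-count-coupled multi-arm efficacy--toxicity monitoring. arXiv:2609.06886.
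\bibitem[Kopp-Schneider et al.(2020)]{kopp} Kopp-Schneider, A., Calderazzo, S. and Wiesenfarth, M. (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. \emph{Biom. J.} 62, 361--374.
\bibitem[Laska and Meisner(1989)]{laska} Laska, E. M. and Meisner, M. J. (1989). Testing whether an identified treatment is best. \emph{Biometrics} 45, 1139--1151.
\bibitem[Lehmann et al.(2005)]{lrs} Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. \emph{Ann. Statist.} 33, 1084--1108.
\bibitem[Liu and Song(2026)]{liu} Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.
\bibitem[Lorden(1977)]{lorden} Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. \emph{Ann. Statist.} 5, 1--21.
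\bibitem[Mulier et al.(2024)]{mulier} Mulier, G. et al. (2024). Bayesian optimal designs for multi-arm multi-stage phase II randomized clinical trials with multiple endpoints. \emph{Stat. Biopharm. Res.}
\bibitem[Rosset et al.(2022)]{rosset} Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. \emph{J. R. Stat. Soc. B} 84, 1105--1128.
\bibitem[Sauer et al.(2026)]{sauer} Sauer, L. D., Ritz, A. and Kieser, M. (2026). How to optimize dynamic borrowing in basket trials: a utility-based framework and results of a comparison study. arXiv:2608.00671.
\bibitem[Simes(1986)]{simes} Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 751--754.
\bibitem[Song and Fellouris(2019)]{song} Song, Y. and Fellouris, G. (2019). Sequential multiple testing with generalized error control: an asymptotic optimality theory. \emph{Ann. Statist.} 47, 1776--1803.
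\bibitem[Xing and Fellouris(2023)]{xing} Xing, Y. and Fellouris, G. (2023). Asymptotically optimal sequential multiple testing with asynchronous decisions. arXiv:2304.09923.
\end{thebibliography}

\end{document}
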